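# A sharp noise threshold for the metric and diffusion structure behind perturbed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many networks are noisy proximity graphs of a hidden space. We study the model of Parthasarathy, Sivakoff, Tian and Wang. In it, $n$ points sampled from a doubling measure $\mu$ on a compact geodesic space are joined when they are within distance $r$. Edges are then deleted with probability $p$ and inserted with probability $q$. Let $m(z)=n\mu(\mathsf B(z,r))$, and let $D$ be the Kullback–Leibler divergence of Bernoulli$(1-p)$ from Bernoulli$(q)$. Assuming that $\ln n\ll m\ll n$ and that the likelihood ratio of a single pair is bounded, we show that recovery has a sharp threshold at

$$D\,m(z)=2\ln\big(n/m(z)\big).$$

If every point is above the threshold by a constant factor, a decoder that knows neither the space nor the measure recovers every random-walk eigenvalue of the true graph up to a factor $1+o(1)$. On all but $o(n)$ nodes it also recovers shortest path distances, up to a factor $1+o(1)$ and an additive 2, and diffusion distances in a mean-square sense. If every point is below the threshold by a constant factor, no estimator correlates with any bounded pairwise statistic of the hidden positions. On a closed manifold with a continuous positive density, the transition happens point by point. The decoder is not efficient. For light noise we show that Jaccard filtering already gives the diffusion guarantee, which answers a question of the above authors.

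## 1 Introduction

Networks in the social and natural sciences often record which nodes are close in a space that we never see. The record is rarely clean: close pairs go unlinked, and distant pairs are linked by chance. The small-world model [WS98] shows that a few chance links can destroy the distances in a network. They also change its random walk, on which spectral embeddings and diffusion distances [CL06] are built.

Parthasarathy, Sivakoff, Tian and Wang [PSTW17] modeled this situation by an Erdős–Rényi perturbation of a proximity graph on a doubling space. They proved that filtering edges by their Jaccard index recovers the shortest path metric within a factor 2 when $p\le 1/4$ and $q$ is small enough in terms of the mass of a ball. Kahle, Tian and Wang [KTW18] allowed larger $q$ and obtained a factor 3, assuming that balls have comparable masses. These works leave open how much noise the hidden structure can survive. In addition, [PSTW17] asks whether any filter provably recovers diffusion distances.

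**Our work.** We address both questions. Call $m(z)$ the *expected degree* at $z$. We assume $m=\omega(\ln n)$, as the main theorem of [PSTW17] does. For the sharp constant we also assume that $(1-p)/q$ and $(1-q)/p$ are bounded.

- *Above the threshold* (Theorem 4.3). If $Dm\ge(2+\varepsilon)\ln(n/m)+C_0$ everywhere, for a suitable constant $C_0$, one decoder recovers the edges, metric and Dirichlet form of the true graph to accuracy $\varepsilon$, outside an $\varepsilon$-fraction of the nodes. It works on every doubling geodesic space, however uneven the degrees are.
- *Below the threshold* (Theorem 5.2). If $Dm\le(2-\varepsilon)\ln(n/m)$ and $m=o(n)$ everywhere, even an estimator that knows the space cannot tell near pairs from far pairs.
- *The threshold is local* (Theorem 3.6, Corollary 5.3). On a closed manifold with a continuous positive density and $r\to0$, the recoverable part of the network is a superlevel set of the density.
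- *Jaccard filtering* (Proposition 4.4). In the range of [PSTW17], with $q\to0$, the original filter recovers the diffusion structure on all nodes.

The constant has a simple meaning. Placing a node costs $\ln(n/m)$ nats, and each true edge supplies $D$ nats, which its two ends share.

**Remarks and discussion.** The closest results concern a *known* circle. For the planted dense cycle, which is our model on the circle, Mao, Wein and Zhang [MWZ24] located the recovery threshold up to a logarithmic factor. Under our assumptions we close that gap and find the constant. Ding, Wu, Xu and Yang [DWXY19] found the same constant for ring lattices of degree $o(\ln n/\ln\ln n)$. Thresholds for graphs planted from a known family are studied in [LPRZ25, HL26].

For unknown spaces, Huang, Jiradilok and Mossel [HJM24, HJM26] recover distances when the connection probability varies strictly with distance near zero. This excludes the present model, and their bounds do not identify a constant. Random-walk methods that tolerate light noise appear in [St14, HSJ15].

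Several of our tools are borrowed. Returning any typical explanation of the data goes back to Shannon, and was used for block models in [AS16]. The lower bound is a conditional second moment argument in the manner of [BMNN16, RXZ19]. Dirichlet forms are compared along paths as in [DS93].

The main new step is a deterministic uniqueness statement: two typical explanations of one graph, in two different doubling spaces, must agree wherever the degree is above the threshold. Polynomial growth makes boundary effects negligible there, and this is why the constant does not depend on the space.

## 2 Model for Perturbed Network

Let $(X,d)$ be a compact geodesic metric space, and let $\mathsf B(z,t)$ denote a closed ball.

**Definition 2.1 (Doubling measure).** A probability measure $\mu$ on $X$ is *$L$-doubling* if $0<\mu(\mathsf B(z,2t))\le L\mu(\mathsf B(z,t))$ for all $z$ and all $t>0$.

Put $\alpha=\log_2L$. Iterating gives $\mu(\mathsf B(z,t'))\le L(t'/t)^\alpha\mu(\mathsf B(z,t))$ for $t'\ge t$. We also use *annular decay* [Bu99]: in a geodesic space there are $C$ and $\gamma\in(0,1]$, depending only on $L$, such that

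$$\mu\big(\mathsf B(z,t)\setminus\mathsf B(z,(1-\delta)t)\big)\le C\delta^\gamma\mu(\mathsf B(z,t))\qquad(0<\delta<1).$$

**Network model.** Let $V=\{1,\dots,n\}$, and sample points $x_v$ i.i.d. from $\mu$. The *true graph* $G^*$ joins $u$ and $v$ when $d(x_u,x_v)\le r$. The *observed graph* $G$ keeps each edge of $G^*$ with probability $1-p$ and adds each other pair with probability $q$, independently. We assume $p+q<1$ and set

$$m(z)=n\mu(\mathsf B(z,r)),\qquad D=(1-p)\ln\frac{1-p}{q}+p\ln\frac{p}{1-q}.$$

- **[Assumption-R]** $m(z)\ge C_0\ln n$ for all $z$, where $C_0$ is a large constant.
- **[Assumption-N]** $1-p\le\Lambda q$ and $1-q\le\Lambda p$, where $\Lambda$ is a fixed constant.

**Problem statement and main results.** Given $G$ and the numbers $p,q,L$, we want a graph $\hat G$ with the geometry of $G^*$. Theorems 3.6 and 4.3 do this above the threshold. Theorem 5.2 shows that it is impossible below. We first say what it means to share the diffusion structure.

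For a connected graph $H$ on $V$, let $\mathrm{vol}(H)$ be the sum of its degrees and $\pi_H=\deg_H/\mathrm{vol}(H)$. Put

$$\|f\|_H^2=\sum_v\pi_H(v)f(v)^2,\qquad \mathcal E_H(f)=\frac1{\mathrm{vol}(H)}\sum_{uv\in E(H)}(f(u)-f(v))^2 .$$

The eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ of $\mathcal E_H$ with respect to $\|\cdot\|_H$ are those of the random-walk Laplacian. With orthonormal eigenfunctions $\phi_k$, the *diffusion distance* at time $t$ is given by

$$\mathrm{dif}^H_t(u,v)^2=\sum_k e^{-2t\lambda_k}(\phi_k(u)-\phi_k(v))^2 .$$

**Definition 2.2 (Spectral copy).** $H'$ is an *$\varepsilon$-spectral copy of $H$ on $V_0\subseteq V$* if there is a linear bijection $\Theta$ of $\mathbb R^V$ such that, for all $f$,

$$\Theta f=f\text{ on }V_0,\qquad \|\Theta f\|_{H'}^2=(1\pm\varepsilon)\|f\|_H^2,\qquad \mathcal E_{H'}(\Theta f)=(1\pm\varepsilon)\mathcal E_H(f).$$

The next result is proved in Appendix A.

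**Theorem 2.3.** *Let $H'$ be an $\varepsilon$-spectral copy of $H$ on $V_0$, with $\varepsilon\le1/10$.*

1. *$\lambda_k(H')=(1\pm3\varepsilon)\lambda_k(H)$ for every $k$.*
2. *Commute times between nodes of $V_0$ agree up to a factor $1\pm2\varepsilon$.*
3. *With $\pi=\pi_H$ and an absolute constant $C$, for all $t\ge0$,*

$$\sum_{u,v\in V_0}\pi(u)\pi(v)\big(\mathrm{dif}_t^{H'}(u,v)-\mathrm{dif}_t^{H}(u,v)\big)^2\le C\varepsilon^2\sum_{u,v\in V}\pi(u)\pi(v)\,\mathrm{dif}^H_{t/2}(u,v)^2 .$$

Some change of time on the right is needed, because at large times diffusion distances depend exponentially on $\lambda_2$.

## 3 Recovering the true graph above the threshold

From now on we rescale so that $r=1$. The letter $C$ denotes constants that depend only on $L$ and $\Lambda$. Given $\varepsilon\in(0,1)$, we choose in this order a small $\delta$, a large integer $R$, a small $\beta$, a large $M$, and finally $C_0$. In this section $O(\cdot)$ may depend on all of these except $C_0$.

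Define the *critical degree* $m_*$ by

$$Dm_*=(2+\varepsilon)\ln(n/m_*)+C_0 .$$

A point $z$ is *$t$-deep* if $m\ge m_*$ throughout $\mathsf B(z,t)$. If any such point exists, then $m_*\le n$ and hence $Dm_*\ge C_0$.

### 3.1 Placements and the decoder

A *placement* $x$ consists of:

- a compact geodesic space with an $L$-doubling probability measure satisfying Assumption-R;
- a partition of the space into Borel *cells* of diameter at most $\delta$, each containing a ball of radius $\delta/5$;
- a point $x_v$ for each $v\in V$.

The Voronoi cells of a maximal $\delta/2$-separated set form such a partition, and we fix one for the true space.

Write $d_x(u,v)=d(x_u,x_v)$, and let $E_x$ be the set of pairs with $d_x\le1$. We identify a cell $A$ with the set of nodes in it, so $|A|$ counts nodes. A cell is *$t$-deep* if it contains a $t$-deep point. Two cells are *linked* if all distances between their points are at most 1, and *near* if some such distance is at most 1.

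A placement is *regular* if $|A|=(1\pm\delta)n\mu(A)$ for every cell. The cells inside $\mathsf B(z,t)$ cover $\mathsf B(z,t-\delta)$, and the cells meeting it lie in $\mathsf B(z,t+\delta)$. Doubling and annular decay therefore give the following facts for a regular placement, with $\sigma=C\delta^\gamma\ge\delta$.

- **(G1)** $\mathsf B(z,1-2\delta)$ holds at least $(1-\sigma)m(z)$ nodes, and $\mathsf B(z,1+2\delta)$ holds at most $(1+\sigma)m(z)$.
- **(G2)** For $t\ge1/4$, the cells inside $\mathsf B(z,t)$ hold at least $m(z)/C$ nodes, and the cells meeting it hold at most $Ct^\alpha m(z)$. Also $m(z')\le Cm(z)$ when $d(z,z')\le5$.
- **(G3)** A unit ball meets at most $\Delta=\Delta(L,\delta)$ cells. If $z\in A$, then $|A|\ge\delta^\alpha m(z)/C\ge5\ln n$.
- **(G4)** A ball of radius $R$ meets at most $K=K(L,\delta,R)$ cells. Their sizes, and the values of $m$ on the ball, are all within a factor $K$ of each other.

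Let $\ell_{uv}=\ln\frac{1-p}{q}$ if $uv\in E(G)$, and $\ell_{uv}=\ln\frac p{1-q}$ otherwise. For a set $F$ of pairs, put $\ell(F)=\sum_{uv\in F}\ell_{uv}$. Set $\chi^2=(1-p-q)^2/(q(1-q))$. Given the true positions,

$$\mathbb E\,e^{\ell_{uv}}=1\ \text{ for a non-edge of }G^*,\qquad \mathbb E\,e^{\ell_{uv}}=1+\chi^2\ \text{ and }\ \mathbb E\,\ell_{uv}=D\ \text{ for an edge.}\tag{1}$$

By Assumption-N, $w=e^{\ell_{uv}}$ lies in $[1/\Lambda,\Lambda]$. On this interval $w\ln w-w+1\ge(w-1)^2/(2\Lambda)$ and $|\ln w|\le\Lambda|w-1|$. Hence, for an edge of $G^*$ and $|t|\le1$,

$$\chi^2\le2\Lambda D,\qquad \mathbb E\,e^{t(\ell_{uv}-D)}\le e^{Ct^2D}.\tag{2}$$

For $S,T\subseteq V$, let $[S,T]$ be the set of pairs $\{u,v\}$ with $u\in S$, $v\in T$ and $u\neq v$. The *length* of a nonempty set $Z\subseteq V$ is

$$\mathrm{len}_x(Z)=|Z|\ln\frac{e\,n_Z}{|Z|}+5\ln n,$$

where $n_Z=|A|$ if $Z$ lies in a cell $A$, and $n_Z=n$ otherwise. Since $k\ln(eb/k)\le b$ for all $k,b>0$, a subset of a cell $A$ has length at most $2|A|$.

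**Definition 3.1.** Let $\kappa=C/\delta$, with $C$ from (2). A regular placement $x$ *explains* $G$ if the following hold.

**(E1)** If $S,T$ are nonempty, equal or disjoint, and contained in linked cells, then $F=[S,T]$ satisfies

$$\big|\ell(F)-D|F|\big|\le\delta D|F|+\kappa\big(\mathrm{len}_x(S)+\mathrm{len}_x(T)\big).$$

**(E2)** If $Z_1,\dots,Z_k$ are disjoint and nonempty, and $F$ is a union of blocks $[Z_i,Z_j]$, then

$$\ell(F)\le\chi^2|F\cap E_x|+\sum_i\mathrm{len}_x(Z_i)+k^2 .$$

**Lemma 3.2.** *Under Assumptions R and N, the true placement explains $G$ with probability at least $1-n^{-2}$.*

*Proof:* Every cell has $n\mu(A)\ge C_0\delta^\alpha(\ln n)/C$, so there are at most $n$ cells. By Chernoff bounds, regularity fails with probability at most $n^{-3}$. Condition on regular positions. From $\binom bk\le(eb/k)^k$ we get $\sum_Ze^{-\mathrm{len}_x(Z)}\le2n^{-3}$.

Apply Markov's inequality to (2) with $t=\pm1/\kappa$. This shows that (E1) fails for given $S,T$ with probability at most $2e^{-\mathrm{len}_x(S)-\mathrm{len}_x(T)}$.

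By (1) and Markov's inequality, (E2) fails for given $Z_i$ and $F$ with probability at most $\exp(-\sum_i\mathrm{len}_x(Z_i)-k^2)$. There are at most $2^{k(k+1)/2}\le e^{k^2}$ choices of blocks. A union bound finishes the proof. ∎

**The decoder.** Among all placements that explain $G$, in any space, take a placement $y$ with the most nodes in $(R+3)$-deep cells. Output the set $\hat S$ of these nodes and the graph $\hat G=(V,E_y)$. If no placement explains $G$, output the empty graph. There are finitely many graphs on $V$, so we may fix one such choice for each.

### 3.2 Two explanations must agree

In this subsection $x$ and $y$ are any two placements that explain the same graph. The argument is deterministic and symmetric in $x$ and $y$.

An *atom* is a nonempty intersection $P=A\cap A'\subseteq V$ of an $x$-cell and a $y$-cell. The following terms apply to cells of either placement.

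- An atom $P\subseteq A$ is *heavy in $A$* if $|P|\ge\beta|A|$.
- A cell $A$ is *scattered* if more than $\delta|A|$ of its nodes lie in atoms that are not heavy in $A$.
- An atom is *lopsided* if it is heavy in one of its cells, called its *small cell*, and its other cell, the *large cell*, is more than $M$ times as big.

**Lemma 3.3.** *Let $P_1\ne P_2$ be atoms whose cells are linked in one placement and not near in the other. If $b$ is the largest size among these cells, then $D|P_1||P_2|=O(b)$.*

*Proof:* Put $F=[P_1,P_2]$. In the first placement, (E1) gives $\ell(F)\ge(1-\delta)D|P_1||P_2|-4\kappa b$. In the second, $F$ contains no edge, so (E2) gives $\ell(F)\le4b+4$. ∎

The threshold enters through the next lemma.

**Lemma 3.4.** *If an $R$-deep cell $A'$ is scattered, then some lopsided atom has a $0$-deep small cell of size at least $|A'|/K$.*

*Proof:* Say $A'$ is a $y$-cell. Let $o\in A'$ be $R$-deep, and put $b=|A'|$. Let $W_j$ be the set of nodes in $y$-cells that meet $\mathsf B(o,j)$. Let $U_j\subseteq W_j$ consist of the nodes whose atoms are not heavy in their $y$-cells.

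We have $|U_0|>\delta b$. By (G2) and (G3), $|U_j|\le C\delta^{-\alpha}(j+1)^\alpha b$. Polynomial growth is slower than exponential growth. So if $R$ is large in terms of $L$ and $\delta$, there is $j\le R-2$ with

$$|U_{j+1}|\le(1+\delta)|U_j|.\tag{3}$$

All cells of $W_{j+1}$ lie in $\mathsf B(o,R)$. Thus $m\ge m_*$ on them, and their sizes are within a factor $K$ of $b$. Suppose that none of them is the small cell of a lopsided atom. We derive a contradiction.

Split each cell of $W_{j+1}$ into its heavy atoms and its *remainder*, discarding empty sets. This gives $O(1)$ sets $Z_i$. Let $F$ consist of the pairs $\{u,v\}$ such that $u\in U_j$ and the $y$-cells of $u$ and $v$ are linked. Then $F$ is a union of blocks $[Z_i,Z_{i'}]$. By (G1), each $u\in U_j$ lies in at least $(1-2\sigma)m(y_u)$ of these pairs. Each pair is counted at most twice, so

$$|F|\ge\tfrac12(1-2\sigma)m_*|U_j|\qquad\text{and}\qquad |F|\ge\frac{\delta b^2}{4K}.\tag{4}$$

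Applying (E1) for $y$ to each block gives

$$\ell(F)\ge(1-\delta)D|F|-O(b).\tag{5}$$

We now apply (E2) for $x$, and estimate its terms.

*Common edges.* Fix $v\in W_{j+1}$. The nodes of $U_j$ adjacent to $v$ in both placements lie in at most $\Delta^2$ atoms, each of size below $\beta Kb$. As $|W_{j+1}|\le K^2b$, we get $|F\cap E_x|\le\beta\Delta^2K^3b^2$. By (2) and (4), for small $\beta$,

$$\chi^2|F\cap E_x|\le\delta D|F|.$$

*Heavy atoms.* By our supposition, each heavy atom lies in an $x$-cell of size at most $MKb$. So its $x$-length is $O(b)$.

*Remainders.* Since $m_*\le Kb$, a remainder $Z$ satisfies

$$\mathrm{len}_x(Z)\le|Z|\ln\frac n{m_*}+|Z|\ln\frac{e\,m_*}{|Z|}+5\ln n\le|Z|\ln\frac n{m_*}+O(b).$$

The remainders partition $U_{j+1}$. Combining (E2) with (3) and (5), and then using (4) and the definition of $m_*$, we obtain

$$(1-2\delta)D|F|\le(1+\delta)|U_j|\ln\frac n{m_*}+O(b)\le\frac{2(1+\delta)}{(2+\varepsilon)(1-2\sigma)}D|F|+O(b).$$

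For small $\delta$ this gives $\frac\varepsilon4D|F|=O(b)$, so $Db=O(1)$ by (4). But $Db\ge Dm_*/K\ge C_0/K$, which is a contradiction for large $C_0$. ∎

Lopsided atoms can occur only because degrees may differ greatly across the space. We rule them out by looking at the largest one.

**Lemma 3.5.** *There is a set $V_0\subseteq V$ with the following properties.*

1. *$V_0$ contains at least a $1-\delta$ fraction of every $R$-deep cell of either placement.*
2. *For $u,v\in V_0$, if $d_x(u,v)\le1-2\delta$ then $d_y(u,v)\le1+2\delta$. The same holds with $x$ and $y$ exchanged.*

*Proof:* Take $M>K^2+K/\beta$. We claim that no lopsided atom has a $0$-deep small cell.

Suppose otherwise. Among such atoms, choose $P$ whose large cell $A$ is biggest, and let $A'$ be its small cell. Then $|A|>Mm_*/K\ge Km_*$, so $A$ is $R$-deep by (G4). By maximality, $A$ is not the small cell of a lopsided atom. Nor is $A$ scattered, since Lemma 3.4 would then give an atom of the same kind whose large cell exceeds $M|A|/K>|A|$.

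Hence $A$ contains a heavy atom $P_2=A\cap A''$, with

$$K|A'|<\beta|A|\le|A''|\le M|A| .$$

By (G4), $A'$ and $A''$ are not near. The cell $A$ is linked to itself, so Lemma 3.3 applies to $P$ and $P_2$. It gives $D\beta^2|A'||A|=O(|A|)$. This contradicts $D|A'|\ge C_0/K$, and the claim follows.

By the claim and Lemma 3.4, no $R$-deep cell is scattered. Let $V_0$ be the union of the atoms that are heavy in some $0$-deep cell. Then property 1 holds. Each such atom $P$ has $D|P|\ge\beta C_0/K$, and by the claim both of its cells have size at most $M|P|/\beta$.

For property 2, let $u,v\in V_0$ have $d_x(u,v)\le1-2\delta$. We may assume that they lie in different atoms $P_1,P_2$. Their $x$-cells are linked, and so have comparable sizes. Thus all four cells have size $O(|P_1|)$. If the $y$-cells were not near, Lemma 3.3 would give $D|P_2|=O(1)$, which is false for large $C_0$. So they are near, and $d_y(u,v)\le1+2\delta$. ∎

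Write $N_H(v)$ for the set of neighbors of $v$ in $H$.

**Theorem 3.6 (Local recovery).** *For all $L,\Lambda$ and $\varepsilon\in(0,1)$ there are $R,C_0$ such that, under Assumptions R and N, the following hold with probability at least $1-n^{-2}$.*

1. *$|\hat S|$ is at least the number of nodes at $(R+3)$-deep points.*
2. *All but $\varepsilon|\hat S|$ nodes $v\in\hat S$ have $m(x_v)\ge(1-\varepsilon)m_*$. Those among them for which $x_v$ is $(R+3)$-deep also satisfy $|N_{\hat G}(v)\triangle N_{G^*}(v)|\le\varepsilon|N_{G^*}(v)|$.*

*Proof:* By Lemma 3.2 we may assume that the true placement $x$ explains $G$. Part 1 then follows from the choice of $y$. Take $V_0$ from Lemma 3.5. It contains all but $\delta|\hat S|$ nodes of $\hat S$.

Let $v\in\hat S\cap V_0$. Every $y$-cell meeting $\mathsf B(y_v,1)$ is $R$-deep. By (G1) and (G2), all but $C\sigma m(y_v)$ nodes of $N_{\hat G}(v)$ therefore lie in $V_0$ at $y$-distance at most $1-2\delta$ from $v$. By Lemma 3.5 these nodes lie in $\mathsf B(x_v,1+2\delta)$. Now (G1) for $x$ gives

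$$m(x_v)\ge(1-C\sigma)m(y_v)\ge(1-C\sigma)m_*,\qquad|N_{\hat G}(v)\setminus N_{G^*}(v)|\le C\sigma m(x_v).$$

If $x_v$ is $(R+3)$-deep, the same argument applies with $x$ and $y$ exchanged, and

$$|N_{\hat G}(v)\triangle N_{G^*}(v)|\le C\sigma m(x_v).\tag{6}$$

Taking $\delta$ small proves the theorem. ∎

## 4 Recovering the metric and the diffusion structure

Getting most edges right is not enough for distances or for small eigenvalues, since a few long edges can change both. We use the fact that $\hat G$ is itself a proximity graph. A misplaced node sits in one wrong place, and so does not act as a short-cut.

For a placement $x$ and a set $V_0$, write

$$\mathcal S_x(f)=\sum_{uv\in E_x}(f(u)-f(v))^2,$$

and let $\mathcal S_x^0(f)$ be the same sum restricted to $u,v\in V_0$.

**Lemma 4.1.** *Let $x$ be regular, and let $V_0$ contain at least half of every cell. Let $w\ge0$ be a symmetric weight on $V_0\times V_0$ that vanishes when $d_x>3$ and satisfies $\sum_vw(u,v)\le\eta\,m(x_u)$ for all $u$. Then*

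$$\sum_{u,v}w(u,v)(f(u)-f(v))^2\le C\eta\,\mathcal S^0_x(f).$$

*Proof:* All nodes in this proof lie in $V_0$. Let $e(u)$ be the sum of $(f(u)-f(v))^2$ over the neighbors $v$ of $u$. Let $\bar f(z)$ be the mean of $f$ over the nodes in $\mathsf B(z,1/4)$. By (G2) there are at least $m(z)/C$ such nodes.

If $d(z,z')\le1/2$, the balls $\mathsf B(z,1/4)$ and $\mathsf B(z',1/4)$ are completely joined. Jensen's inequality therefore gives

$$(f(u)-\bar f(x_u))^2\le\frac{Ce(u)}{m(x_u)},\qquad(\bar f(z)-\bar f(z'))^2\le\frac C{m(z)^2}\sum_{x_u\in\mathsf B(z,1/4)}e(u).$$

If $d_x(u,v)\le3$, cut a geodesic from $x_u$ to $x_v$ into six equal pieces to get

$$(f(u)-f(v))^2\le\frac{Ce(u)}{m(x_u)}+\frac{Ce(v)}{m(x_v)}+\frac C{m(x_u)^2}\sum_{d_x(u,u')\le4}e(u').$$

Multiply by $w(u,v)$ and sum. By (G2), each $e(u')$ receives a total coefficient of at most $C\eta$. ∎

**Lemma 4.2.** *Let $x$ be regular, and let $V_0$ contain a $1-\delta$ fraction of every cell. For $a\notin V_0$, let $\bar f(a)$ be the mean of $f$ over the neighbors of $a$ in $V_0$, and put $g(a)=\sqrt{\deg a}\,(f(a)-\bar f(a))$. Then $\Theta_x:f\mapsto(f|_{V_0},g)$ is a linear bijection, and*

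$$\mathcal S_x(f)=(1\pm C\sigma)\big(\mathcal S_x^0(f)+|g|^2\big),$$

$$\sum_{v\in V}\deg(v)f(v)^2=(1\pm C\sqrt\sigma)\Big(\sum_{v\in V_0}\deg(v)f(v)^2+|g|^2\Big).$$

*Proof:* Bijectivity is clear. By (G1) and (G2), at most a $C\delta$ fraction of the neighbors of any node lie outside $V_0$. Let $N^0(a)$ be the set of neighbors of $a$ in $V_0$. The edges from a node $a\notin V_0$ to $V_0$ contribute

$$|N^0(a)|\,(f(a)-\bar f(a))^2+\frac1{2|N^0(a)|}\sum_{v,v'\in N^0(a)}(f(v)-f(v'))^2 .$$

The first term is $(1\pm C\delta)g(a)^2$. Summed over $a$, the second term has the form in Lemma 4.1 with $\eta=C\delta$.

An edge $aa'$ with both ends outside $V_0$ contributes at most

$$\frac{3g(a)^2}{\deg a}+\frac{3g(a')^2}{\deg a'}+3(\bar f(a)-\bar f(a'))^2 .$$

The first two terms sum to at most $C\delta|g|^2$. The last is at most three times the mean of $(f(v)-f(v'))^2$ over $N^0(a)\times N^0(a')$. Its sum over the edges $aa'$ is again covered by Lemma 4.1 with $\eta=C\delta$. This proves the first estimate.

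For the second, Jensen's inequality gives

$$\sum_{a\notin V_0}\deg(a)\bar f(a)^2\le C\delta\sum_{v\in V_0}\deg(v)f(v)^2,$$

and the triangle inequality finishes the proof. ∎

**Theorem 4.3 (Global recovery).** *For all $L,\Lambda$ and $\varepsilon\in(0,1)$ there is $C_0$ with the following property. Suppose that Assumptions R and N hold and that*

$$D\,m(z)\ge(2+\varepsilon)\ln\frac{n}{m(z)}+C_0\qquad\text{for all }z\in X .$$

*Then with probability at least $1-n^{-2}$ there is $V_0\subseteq V$ with $|V_0|\ge(1-\varepsilon)n$ such that:*

1. *$|E(\hat G)\triangle E(G^*)|\le\varepsilon|E(G^*)|$;*
2. *$|d_{\hat G}(u,v)-d_{G^*}(u,v)|\le\varepsilon\,d_{G^*}(u,v)+2$ for all $u,v\in V_0$;*
3. *$\hat G$ is an $\varepsilon$-spectral copy of $G^*$ on $V_0$.*

*Proof:* Every point of $X$ is $(R+3)$-deep, so $\hat S=V$ by Theorem 3.6. Hence all cells of both $x$ and $y$ are $(R+3)$-deep. The set $V_0$ of Lemma 3.5 thus contains a $1-\delta$ fraction of every cell, and (6) holds for all $v\in V_0$. In either graph, at most a $C\delta$ fraction of the edges have an end outside $V_0$. Together with (6), this gives part 1.

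For part 2, let $u,v\in V_0$ be distinct. Cut a geodesic from $x_u$ to $x_v$ into pieces of length at most $1-4\delta$. Replace each cut point by a node of $V_0$ in the same cell. Lemma 3.5 applies to consecutive nodes, so

$$d_y(u,v)\le(1+2\delta)\Big(\frac{d_x(u,v)}{1-4\delta}+1\Big).$$

Cutting a geodesic in the space of $y$ in the same way gives $d_{\hat G}\le d_y/(1-2\delta)+1$. Since $d_x\le d_{G^*}$ and $d_{G^*}\ge1$, we obtain $d_{\hat G}\le(1+C\delta)d_{G^*}+2$. The reverse bound is symmetric. The geodesic construction also shows that both graphs are connected.

For part 3, take an edge of $E_y$ with both ends in $V_0$. The cell of its midpoint contains a node of $V_0$, so by Lemma 3.5 the edge has $x$-length at most $3$. By (6) and Lemma 4.1, applied to the indicator of $E_x\triangle E_y$,

$$\mathcal S_y^0=(1\pm C\sigma)\mathcal S_x^0 .$$

By (6), the two degrees of each node of $V_0$ also agree up to a factor $1\pm C\sigma$. Put $\Theta=\Theta_y^{-1}\Theta_x$. This map fixes the coordinates in $V_0$. By Lemma 4.2, it distorts both unnormalized forms by a factor $1\pm C\sqrt\sigma$. It also fixes the constant function $1$, so the two volumes agree up to the same factor. Taking $\delta$ small finishes the proof. ∎

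**Discussion on the bounds of parameters.** Assumption-N is no obstacle when the noise is light. Flip each pair of $G$ independently with probability $1/4$. The new parameters satisfy Assumption-N with $\Lambda=3$. If $p+q\le1-c$, then the new divergence is at least $c^2/2$ by Pinsker's inequality. So Theorem 4.3 applies whenever $m=\omega(\ln n)$ and $p+q$ is bounded away from 1, which includes the whole range of the main theorem of [PSTW17].

At the other extreme, take $X$, $\mu$ and $r$ fixed, and $1-p=2q=b/n$ for a large constant $b$. The theorem applies, although $G$ has bounded average degree.

For light noise, the diffusion structure can also be recovered efficiently and on every node.

**Proposition 4.4 (Jaccard filtering).** *For all $L$ and $\varepsilon>0$ there is $C_0$ with the following property. Suppose that Assumption-R holds, $p\le1/4$ and $q\le1/C_0$. With probability at least $1-1/n$, every graph $G'$ with $G\cap G^*\subseteq G'\subseteq G$ whose edges have length at most $2r$ is an $\varepsilon$-spectral copy of $G^*$ on all of $V$.*

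By [PSTW17, Lemmas 4.2 and 4.3], under the hypotheses of their main theorem the Jaccard-filtered graph is such a $G'$ with high probability. So when $q\to0$, Theorem 2.3 applies to it with $V_0=V$ and $\varepsilon\to0$.

*Proof:* Condition on regular positions. By (G2), applied at the midpoint, the ends of each edge of $G^*$ have at least $C_0(\ln n)/C$ common neighbors. So every edge has effective resistance at most $C/(C_0\ln n)$.

We use the matrix Chernoff bound [Tr12]. It says that a sum of independent positive semidefinite matrices of dimension at most $n$, each of norm at most $b$, with mean $cI$, is $(1\pm\delta)cI$ with probability at least $1-2ne^{-\delta^2c/(3b)}$. As in [SS11], apply it to the edge Laplacians, normalized by the Laplacian of $G^*$. Their norms are the effective resistances. Thus the unnormalized energy of $G\cap G^*$ is $(1\pm\delta)(1-p)\mathcal S_x$.

By scalar Chernoff bounds, deletion multiplies every degree by $(1\pm\delta)(1-p)$, and each node $v$ receives at most $\delta m(x_v)$ inserted edges of length at most 2. These events fail with total probability at most $n^{-2}$ for large $C_0$. By Lemma 4.1 with $V_0=V$, the inserted edges add at most $C\delta\,\mathcal S_x$ to the energy. The factor $1-p$ cancels on normalizing, so we may take $\Theta$ to be the identity. ∎

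## 5 Impossibility below the threshold

Fix $L,\Lambda$ and $\varepsilon,c\in(0,1)$. Consider a sequence of models satisfying Assumption-N, with $\inf m=\omega(\ln n)$. Let $X_0\subseteq X$ be a Borel set with $\mu(X_0)\ge c$. Its *shell* is the set of points outside $X_0$ within distance $r$ of $X_0$. Put $N=\sup_{X_0}m$ and $h=\ln(n/N)$.

- **[Assumption-B]** $h\to\infty$, $\ DN\le(2-\varepsilon)h$, and $h\cdot\mu(\text{shell})\to0$.

The last condition is vacuous for $X_0=X$.

Let $V_1$ be the set of nodes in $X_0$. We give the estimator extra information $\mathcal I$: the space, the set $V_1$, and the positions of all other nodes. Given $\mathcal I$, the remaining positions are i.i.d. from $\mu_0=\mu(\cdot\mid X_0)$.

Let $y$ be drawn from the conditional law of $x$ given $(G,\mathcal I)$, conditionally independently of $x$. Write $\Pr$ for this joint law. Write $\Pr_0$ for the law in which $y$ is instead drawn given $\mathcal I$ alone.

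**Lemma 5.1.** *Under Assumption-B, if $\mathcal A$ is an event about $(x,y)$ with $\Pr_0[\mathcal A]\le e^{-\Omega(n)}$, then $\Pr[\mathcal A]\to0$.*

*Proof:* We choose $\delta$ and then $\beta$ small in terms of $\varepsilon,L,\Lambda$. Both placements use the same cells.

*Change of measure.* Let $E_y^1$ be the set of pairs in $E_y$ that meet $V_1$. Condition on $\mathcal I$, and take as reference the law in which every pair meeting $V_1$ is present with probability $q$. The likelihood ratio of $y$ is then $e^{\ell(E^1_y)}$. Its prior mean $Z$ is the density of $G$ relative to the reference law, so $\Pr[Z\le1/n]\le1/n$.

Let $\mathcal G$ be the event that $x$ explains $G$, that $y$ is regular, and that the shell holds at most $\eta_nn/h$ nodes, where $\eta_n\to0$ slowly. Under $\Pr$, the placement $y$ has the same law as $x$. So $\Pr[\mathcal G]\to1$ by Lemma 3.2 and Markov's inequality. Bayes' formula gives

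$$\Pr[\mathcal A]\le o(1)+n\,\mathbb E_0\big[\mathbf 1_{\mathcal A\cap\mathcal G}\,e^{\ell(E_y^1)}\big].\tag{7}$$

*Averaging over $G$.* Fix regular $x$ and $y$, and form atoms within $V_1$. Cells meeting $X_0$ have size at most $2N$. Put

$$k_0=\frac N{h\omega},\qquad\omega=\min\{h,\sqrt{N/h}\}.$$

Then $k_0\to\infty$, $hk_0/N\to0$ and $N/k_0\le h^2$. Let $U$ be the union of the atoms of size at least $\beta N$. Let $U'\supseteq U$ be the union of the atoms of size greater than $k_0$.

Let $F$ be the union of the blocks $[P,P']$ over atoms $P,P'\subseteq U$ whose cells are linked in both placements. There are at most $\Delta^2|U|/(\beta N)$ such blocks, and $|F|\le(1+\sigma)N|U|/2$. On $\mathcal G$, (E1) gives

$$\ell(F)\le\Big((1+\delta)(1+\sigma)\big(1-\tfrac\varepsilon2\big)h+O(1)\Big)|U|.\tag{8}$$

The other pairs of $E_y^1\cap E_x$ are of four kinds.

- Both ends lie in $U$, and their cells are not linked in some placement. By (G1) there are at most $4\sigma N|U|$ such pairs.
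- One end lies in $U$ and the other in $V_1\setminus U$. There are at most $\Delta^2\beta N|U|$.
- Both ends lie in $V_1\setminus U$. An atom has cells near those of at most $\Delta^2$ atoms. Using $2|P||P'|\le|P|^2+|P'|^2$, there are at most $\Delta^2(\beta N|U'\setminus U|+k_0n)$ such pairs.
- One end lies in the shell. There are at most $CN\eta_nn/h$.

On $\mathcal G$ we bound $\ell(F)$ by (8). We average the remaining factor $e^{\ell(E_y^1\setminus F)}$ using (1). Each pair listed above contributes a factor of at most $e^{\chi^2}$, where $\chi^2\le4\Lambda h/N$, and every other pair contributes 1. For small $\delta$ and $\beta$ and large $n$, this yields

$$\mathbb E_0\big[\mathbf 1_{\mathcal G}\,e^{\ell(E_y^1)}\mid x,y\big]\le\exp\big((1-\tfrac\varepsilon3)h|U'|+o(n)\big).\tag{9}$$

*Averaging over $y$.* Fix a regular $x$, and put $\theta=(1-\varepsilon/6)h$. For each pair of cells $(A,A')$ meeting $X_0$, the atom $A\cap A'$ either has at most $k_0$ nodes or is some $k$-subset of $A$ with $k>k_0$. These subsets are disjoint, and the nodes of $V_1$ are placed independently. A union bound over all choices gives

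$$\mathbb E_0\big[e^{\theta|U'|}\mid x\big]\le\prod_{A,A'}\Big(1+\sum_{k>k_0}\Big(\frac{e|A|\mu_0(A')e^\theta}{k}\Big)^k\Big).$$

We have $|A|\le2N$ and $\mu_0(A')\le e^{-h}/c$. So for large $n$, each base is at most $(2e/c)h^2e^{-\varepsilon h/6}\le e^{-\varepsilon h/7}$. Use this bound on $k-1$ of the $k$ factors, and note that $\sum_{A,A'}|A|\mu_0(A')\le n$. We get

$$\ln\mathbb E_0\big[e^{\theta|U'|}\mid x\big]\le2e\,n\,e^{h-\varepsilon h(k_0-1)/7}=o(n).\tag{10}$$

Apply Hölder's inequality to (7) and (9), with exponent $(1-\varepsilon/6)/(1-\varepsilon/3)>1$. By (10),

$$\Pr[\mathcal A]\le o(1)+e^{o(n)}\Pr\nolimits_0[\mathcal A]^{c'}$$

for a constant $c'>0$. The lemma follows. ∎

A *pairwise statistic* is an array $T_{uv}(x)\in[-1,1]$ that is permuted along with the nodes. Examples are $d_x(u,v)/\mathrm{diam}\,X$, and the indicator that the shortest path distance, or the diffusion distance, between $u$ and $v$ in $G^*$ is below its median. Let $\bar T$ be the average of $T_{uv}$ over distinct $u,v\in V_1$.

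**Theorem 5.2 (No recovery).** *Suppose that $\inf m=\omega(\ln n)$ and that Assumptions N and B hold. Then the following are true, even for estimators that are given $\mathcal I$.*

1. *Any estimated set of $O(nN)$ pairs contains, in expectation, only $o(nN)$ true edges with both ends in $V_1$.*
2. *For every pairwise statistic $T$ and every estimator $\hat T_{uv}\in[-1,1]$,*

$$\frac1{n^2}\sum_{u\ne v\in V_1}\hat T_{uv}\,(T_{uv}-\bar T)\to0\quad\text{in probability.}$$

*Proof:* Fix $\eta>0$. By (10), the event that $x$ is regular and $|U'|\ge\eta n$ has $\Pr_0$-probability $e^{-\Omega(n)}$. So by Lemma 5.1, $|U'|=o(n)$ in $\Pr$-probability. For regular $x$ and $y$, the number of common edges inside $V_1$ is at most $2N|U'|+\Delta^2k_0n$. Irregularity has probability at most $2n^{-2}$. Hence the expected number of common edges inside $V_1$ is $o(nN)$.

This expectation equals $\mathbb E\sum\rho_{uv}^2$, where the sum is over pairs in $V_1$ and $\rho_{uv}$ is the posterior probability that $uv$ is a true edge. Part 1 follows by the Cauchy–Schwarz inequality.

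For part 2, put $t(x)=(T_{uv}(x)-\bar T(x))_{u\ne v\in V_1}$, and let $\langle a,b\rangle=n^{-2}\sum a_{uv}b_{uv}$. Under $\Pr_0$, the law of $y$ is unchanged by a uniformly random permutation of $V_1$. As a function of this permutation, $\langle t(x),t(y)\rangle$ has mean zero, and a transposition changes it by at most $32/n$. Azuma's inequality, applied by revealing the permutation one value at a time, gives

$$\Pr\nolimits_0\big[|\langle t(x),t(y)\rangle|\ge\eta\big]\le e^{-\Omega(n)}.$$

By Lemma 5.1, $\mathbb E\langle t(x),t(y)\rangle^2\to0$. Finally, $\|\hat T\otimes\hat T\|\le1$, so

$$\mathbb E\langle\hat T,t(x)\rangle^2\le\mathbb E\,\big\|\mathbb E[t(x)\otimes t(x)\mid G,\mathcal I]\big\|\le\big(\mathbb E\langle t(x),t(y)\rangle^2\big)^{1/2}\to0 .\qquad∎$$

When all $r$-balls have mass $(1+o(1))s$ with $s\to0$, Theorems 4.3 and 5.2 give an all-or-nothing transition at $nsD=2\ln(1/s)$. For a nonuniform density, the two phases coexist.

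**Corollary 5.3.** *Let $X$ be a fixed closed connected Riemannian manifold of dimension $k$, and let $\mu$ have a continuous positive density $f$. Let $\omega_k$ be the volume of the Euclidean unit ball. Suppose that Assumption-N holds, that $r\to0$ and $nr^k=\omega(\ln n)$, and that*

$$\frac{2k\ln(1/r)}{n\,\omega_kr^kD}\to f_c\in(0,\infty),\qquad\mu\{f=f_c\}=0 .$$

1. *With high probability, the decoder identifies the set $\{v:f(x_v)>f_c\}$ up to $o(n)$ nodes. For all but $o(n)$ nodes of this set, it finds the true neighborhood up to an $o(1)$ fraction.*
2. *Any estimated set of $O(n^2r^k)$ pairs contains, in expectation, only $o(n^2r^k)$ true edges with an end in $\{f<f_c\}$.*

*Proof:* We have $m(z)=(1+o(1))n\omega_kr^kf(z)$ uniformly. For fixed $\varepsilon$, we also have $m_*=(1+\varepsilon/2+o(1))n\omega_kr^kf_c$. So every point with $f>(1+\varepsilon)f_c$ is eventually $(R+3)$-deep. By Theorem 3.6, $|\hat S|$ is at least the number of nodes at such points, and all but $\varepsilon n$ nodes of $\hat S$ have $f>(1-\varepsilon)f_c$. Letting $\varepsilon\to0$ slowly gives part 1.

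For part 2, we may assume that $\{f<f_c\}$ is nonempty. Let $X_0$ be a finite union of small closed balls in this set that misses at most $\eta$ of its measure. Its shell has measure $O(r)$, so Assumption-B holds. The expected number of true edges that have an end in $\{f<f_c\}$ but do not lie inside $X_0$ is $O((\eta+r)n^2r^k)$. Apply Theorem 5.2 and let $\eta\to0$. ∎

## 6 Concluding remarks

Under our assumptions, the hidden metric and the hidden diffusion structure become recoverable at one threshold, and that threshold depends on the space only through its expected degrees. Three questions remain.

First, our decoder is an existence result, and we claim no bound on its running time. For the uniform circle, the low-degree bounds of [MWZ23] suggest that polynomial time cannot reach the threshold. A very uneven measure may behave differently, since a dense region could serve as a seed.

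Second, we have not determined the sharp threshold when $m=\Theta(\ln n)$ or when the likelihood ratio is unbounded.

Third, on a general doubling space the degree can cross the threshold within a bounded number of hops. Our results do not locate the boundary of the recoverable region in that case.

## Appendix A. Relation between spectral copies and diffusion distances

We prove Theorem 2.3. Part 1 is the Courant–Fischer theorem. Part 2 follows because the commute time between $u$ and $v$ in $H$ is $\sup_f(f(u)-f(v))^2/\mathcal E_H(f)$, and $\Theta$ fixes the coordinates in $V_0$.

For part 3 we use the standard divided-difference argument. Let $\langle\cdot,\cdot\rangle$ and $\mathcal E$ be the bilinear forms of $H$. Let $\langle\cdot,\cdot\rangle'$ and $\mathcal E'$ be those of $H'$, pulled back by $\Theta$, with eigenpairs $(\lambda_k',\psi_k)$. On $V_0$, the $\psi_k$ coincide with the eigenfunctions of $H'$. Both energies vanish exactly on the constants. Below, all indices are at least 2.

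Put $o_{jk}=\langle\phi_j,\psi_k\rangle$. Comparing the two norms modulo constants shows that the singular values of the square matrix $O=(o_{jk})$ lie in $[1-\varepsilon,1+\varepsilon]$.

For $u,v\in V$, let $w=(\phi_j(u)-\phi_j(v))_j$. If $u,v\in V_0$, then

$$\mathrm{dif}^H_t(u,v)=|\mathrm{diag}(e^{-t\lambda_j})\,w|,\qquad\mathrm{dif}_t^{H'}(u,v)=|\mathrm{diag}(e^{-t\lambda'_k})\,O^{\top}w| .$$

With $B_{jk}=o_{jk}(e^{-t\lambda_k'}-e^{-t\lambda_j})$, it follows that

$$|\mathrm{dif}_t^{H'}(u,v)-\mathrm{dif}_t^H(u,v)|\le\varepsilon\,\mathrm{dif}_t^H(u,v)+|B^\top w| .$$

The $\pi\otimes\pi$-average of $ww^\top$ over $V\times V$ is $2I$. So the average of $|B^\top w|^2$ is $2\sum B_{jk}^2$, and the average of $(\mathrm{dif}^H_{t/2})^2$ is $2\sum e^{-t\lambda_j}$. Since $\mathrm{dif}^H_t\le\mathrm{dif}^H_{t/2}$, it suffices to show that $\sum B_{jk}^2\le C\varepsilon^2\sum e^{-t\lambda_j}$.

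The two eigenvalue equations give

$$(\lambda_j-\lambda_k')\,o_{jk}=(\mathcal E-\mathcal E')(\phi_j,\psi_k)+\lambda_k'\big(\langle\phi_j,\psi_k\rangle'-\langle\phi_j,\psi_k\rangle\big).$$

By Definition 2.2, the right side equals $\varepsilon\big(\sqrt{\lambda_j\lambda_k'}\,a_{jk}+\lambda_k'b_{jk}\big)$ for matrices $a$ and $b$ of operator norm at most 2. For $0<\lambda<\lambda'$ we have

$$\lambda'\,\frac{e^{-t\lambda}-e^{-t\lambda'}}{\lambda'-\lambda}\le(1+t\lambda)e^{-t\lambda}\le Ce^{-3t\lambda/4}.$$

Therefore

$$B_{jk}^2\le C\varepsilon^2(a_{jk}^2+b_{jk}^2)\big(e^{-3t\lambda_j/2}+e^{-3t\lambda_k'/2}\big).$$

Every row and column of $a$ and $b$ has squared norm at most 4, and $\lambda_k'\ge\frac23\lambda_k$ by part 1. Summing over $j$ and $k$ completes the proof. ∎
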